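# Backtracking Slice Sampling: A Quadratic Gain from Delayed Acceptance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed acceptance samplers screen proposals with a cheap approximation of the target density, but still evaluate the costly density for every move. We ask how rarely it has to be evaluated. Take any reversible chain for the approximation. Suppose that one step changes the logarithmic approximation error by order $\delta$, in the sense of an exponential moment and uniformly in the current state. We construct an implementable, exactly reversible slice sampler. It runs the cheap chain and, when a run ends far outside the slice, restarts from the last visit to the slice. For small $\delta$, one transition dominates a geometric number of delayed acceptance Metropolis steps with mean of order $\delta^{-2}/\log^2(1/\delta)$, up to a factor arbitrarily close to one in the Dirichlet form. In stationarity it uses at most two costly evaluations on average. The comparison covers the spectral gap and all square integrable quantities of interest. It needs neither convexity nor overlap between the target and its approximation. Metropolis corrections of subchains cannot achieve this: on some examples they gain at most $50/\delta$ in the spectral gap, whatever the law of the subchain length. In the worst case, no reversible method with a bounded average number of density evaluations gains more than order $\delta^{-2}\log(1/\delta)$.

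## 1 Introduction

Many problems in Bayesian inference lead to a probability measure
$$\pi(\mathrm dx)\propto\varrho(x)\,\pi_0(\mathrm dx)$$
whose density $\varrho>0$ is expensive to evaluate, for instance because it involves a differential equation. Often a cheap approximation $\varrho_{\rm app}>0$ is at hand, and one writes $\varrho=\widehat\varrho\,\varrho_{\rm app}$. The delayed acceptance Metropolis–Hastings algorithm (DA-MH) of Christen and Fox [3] evaluates $\widehat\varrho$ only for proposals that have passed a test based on $\varrho_{\rm app}$.

Bitterlich, Rudolf and Sprungk [2] carried this idea over to slice sampling. Extending [15], they proved that their ideal sampler dominates DA-MH with a positive $\pi_0$-reversible proposal in the covariance ordering. The ideal sampler can rarely be implemented. For the implementable versions they proved ergodicity and left quantitative bounds open. All of these algorithms evaluate $\varrho$ at least once per move, however accurate $\varrho_{\rm app}$ is.

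The usual way to evaluate $\varrho$ less often is the surrogate transition method of Liu [11], on which multilevel delayed acceptance [12] is built. It makes $n$ steps of a chain for $\varrho_{\rm app}$ and applies one Metropolis test to the endpoint. If a step changes $\log\widehat\varrho$ by about $\delta$, diffusive behaviour suggests that $n\approx\delta^{-2}$ is affordable. We show that this heuristic can fail for the spectral gap of the surrogate transition method. We also show that it is correct, up to logarithms, for a suitable slice sampler.

Earlier results on exact corrections are of a different kind. Conditions under which one-step delayed acceptance inherits a spectral gap are given in [1, 17]. For nested subchains, [18] proves uniform ergodicity under a global minorization condition, with constants involving the infimum of the density ratio. Kutri and Scheichl [9] analyse a localized surrogate transition method for strongly log-concave targets with condition number $\kappa$ in dimension $d$, and obtain a warm-start mixing time $O(\kappa\max\{\kappa,d\})$. Hybrid and ideal slice samplers are compared in [10, 14]. To our knowledge, no earlier result gives a gain of order $\delta^{-2}$, up to logarithms, in the spectral gap or the covariance ordering for general reversible chains.

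**Contributions and outline.** Our quantitative upper bounds rest on Assumption 1, which makes the meaning of $\delta$ precise.

- We define backtracking slice sampling and prove that it is $\pi$-reversible for every approximation (Proposition 1).
- If $n\delta^2$ is small, we prove that one transition dominates a geometric number of DA-MH steps with mean $n$, up to a factor close to one (Theorem 2).
- If $n\delta^2\log^2(6n)$ is small, we prove that a transition costs at most two evaluations of $\varrho$ on average in stationarity. Starting out of equilibrium adds a cost that depends neither on the run length nor on the spectral gap (Theorem 4).
- We show that the surrogate transition method can be limited to a gain of order $1/\delta$ (Theorem 6), and that the exponent two is optimal (Theorem 7).

Section 2 introduces the assumption, Section 3 the sampler, and Section 4 the negative results. Section 5 discusses limitations. The proofs are in the appendix.

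**Notation and setting.** The state space $G$ is a standard Borel space and $\pi_0$ is $\sigma$-finite. Put $W:=-\log\widehat\varrho$. Let $\mu$ be the multiple of $\varrho_{\rm app}\pi_0$ for which $\pi=e^{-W}\mu$. It need not be finite. For a function $f$ and a pair $(x,y)$ we write $\Delta f=f(y)-f(x)$. For a $\pi$-reversible kernel $K$ let
$$\mathcal E_K(f)=\langle f,(I-K)f\rangle_\pi,\qquad \operatorname{gap}(K)=\inf_f\frac{\mathcal E_K(f)}{\operatorname{Var}_\pi f},$$
and let $V(f,K)$ be the asymptotic variance of the path average of $f$. As in [2], the covariance ordering $K_1\le K_2$ means $\mathcal E_{K_1}\le\mathcal E_{K_2}$ on $L^2_\pi$.

## 2 Delayed Acceptance and Subchains

Let $P$ be a $\mu$-reversible transition kernel that can be simulated without evaluating $\varrho$. Examples are Metropolis kernels and reversible hybrid slice samplers for $\varrho_{\rm app}$. Let $M$ be the kernel that proposes from $P$ and accepts with probability $\min\{1,e^{-\Delta W}\}$. Then
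$$\mathcal E_M(f)=\frac12\iint m(x,y)\,(\Delta f)^2\,\mu(\mathrm dx)P(x,\mathrm dy),\qquad m(x,y):=e^{-\max\{W(x),W(y)\}}.$$
If $P$ is the Metropolis kernel for $\varrho_{\rm app}$ with a $\pi_0$-reversible proposal, then $M$ is the DA-MH kernel of [2]. Replacing the proposal $P$ by $\sum_k\ell(k)P^k$, for a probability distribution $\ell$ on $\mathbb N_0$, gives the *surrogate transition kernel* $M_\ell$.

Fix $n\ge1$. Let $N$ be geometric with mean $n$, so that $\mathbb P(N\ge k)=(n/(n+1))^k$ for $k\in\mathbb N_0$. Making $N$ steps of $P$ or of $M$ gives the kernels
$$R=(I+n(I-P))^{-1},\qquad M^{(n)}=(I+n(I-M))^{-1}.$$
The second is our benchmark. By the spectral theorem,
$$\mathcal E_{M^{(n)}}(f)=\min_{g\in L^2_\pi}\big\{\|f-g\|_\pi^2+n\,\mathcal E_M(g)\big\},\tag{1}$$
and the minimum is attained at $g=M^{(n)}f$.

**Assumption 1.** There is $\delta>0$ such that
$$\int\cosh(\Delta W/\delta)\,P(x,\mathrm dy)\le2\qquad\text{for all }x\in G.$$

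This restricts only the increments of $W$. The function $W$ may be unbounded, and the approximate posterior may be almost singular with respect to $\pi$.

**Example 1.** (a) The assumption holds if $|\Delta W|\le\delta$ for every move of $P$.

(b) Let $P$ be Gaussian random walk Metropolis on $\mathbb R^d$ with step size $\sigma$. Let $W\in C^2$ satisfy $\|\nabla W\|\le L_1$ and $|\operatorname{tr}\nabla^2W|\le L_2$. The mean of a proposed increment of $W$ is at most $\sigma^2L_2/2$ in modulus. Gaussian concentration then gives Assumption 1 with $\delta=\sigma L_1+\sigma^2L_2/2$, in every dimension.

## 3 Backtracking Slice Sampling

### 3.1 The algorithm

Write $G_t=\{\widehat\varrho>t\}$ and fix a margin $a>0$. We call one pass through steps 2–5 a *trial*.

> **Algorithm 1** (Backtracking slice sampling). Input: the current state $x$.
>
> 1. Draw $t\sim\mathrm U(0,\widehat\varrho(x))$ and set $z\leftarrow x$.
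> 2. Draw a fresh $N$ and simulate $Z_0=z,Z_1,\dots,Z_N$ with kernel $P$.
> 3. If $Z_N\in G_t$, return $Z_N$.
> 4. If $\widehat\varrho(Z_N)\le e^{-a}t$, check $Z_{N-1},Z_{N-2},\dots$ until a point of $G_t$ is found. Set $z$ to this point and go to step 2.
> 5. Otherwise, return $x$ if this was the first trial. If it was not, go to step 2 with the same $z$.

Denote the transition kernel by $S$. A narrow miss in the first trial is an ordinary rejection. After a wide miss, the sampler keeps the trajectory up to its last visit to the slice.

Step 4 is expensive, but it will turn out to be rare. A loop whose cost is controlled only on average also appears in the In-and-Out sampler for convex bodies [8].

**Proposition 1.** *For all $n\ge1$ and $a>0$, and without Assumption 1, Algorithm 1 terminates after at most $n+1$ trials on average. The kernel $S$ is $\pi$-reversible and positive on $L^2_\pi$.*

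### 3.2 Comparison with delayed acceptance Metropolis–Hastings

**Theorem 2.** *Let Assumption 1 hold, let $\eta\in(0,1)$, and put $a=(\eta/100)^4$. If $n\delta^2\le a$, then*
$$\mathcal E_S(f)\ \ge\ (1-\eta)\,\mathcal E_{M^{(n)}}(f)\qquad\text{for all }f\in L^2_\pi.$$
*Equivalently, $\eta I+(1-\eta)M^{(n)}\le S$ in the covariance ordering.*

The proof is in Appendix A.2. It expresses the Dirichlet form on each slice through single steps of $P$, and then glues the slices together.

For reversible $K$ we have the variational formula [7]
$$V(f,K)+\operatorname{Var}_\pi f=2\sup_g\{2\langle f-\pi(f),g\rangle_\pi-\mathcal E_K(g)\}.$$
Moreover, a spectral value $\lambda$ of $I-M$ corresponds to the spectral value $n\lambda/(1+n\lambda)$ of $I-M^{(n)}$. These two facts give the following.

**Corollary 3.** *Under the assumptions of Theorem 2, with $\gamma=\operatorname{gap}(M)$ and $f\in L^2_\pi$,*
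$$\operatorname{gap}(S)\ge(1-\eta)\frac{n\gamma}{1+n\gamma},\qquad V(f,S)\le\frac1{1-\eta}\Big(\frac{V(f,M)}n+3\operatorname{Var}_\pi f\Big).$$

### 3.3 Computational cost

We count evaluations of $\widehat\varrho$, assuming that its value at the current state is stored.

**Theorem 4.** *Let Assumption 1 hold, let $\eta\in(0,1/2]$, put $a=(\eta/100)^4$, and suppose that*
$$n\delta^2\log^2(6n)\le a^2/72.\tag{2}$$
*For every initial distribution $\nu$, the first $k$ transitions of $S$ use on average at most*
$$2k+112\,n^3\,\mathrm{KL}(\nu\,\|\,\pi)$$
*evaluations of $\widehat\varrho$, and at most $(n+1)k+112\,n^3\,\mathrm{KL}(\nu\,\|\,\pi)$ steps of $P$.*

For fixed $\eta$ and small $\delta$, the largest $n$ allowed by (2) is of order $\delta^{-2}/\log^2(1/\delta)$.

**Corollary 5.** *There are universal constants $\delta_0,C>0$ with the following property. Let Assumption 1 hold with $\delta\le\delta_0$, and let $\gamma=\operatorname{gap}(M)>0$. Take $\eta=1/2$, $a=(\eta/100)^4$ and the largest $n$ satisfying (2). Then a stationary transition uses at most two evaluations on average, and*
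$$\frac1{\operatorname{gap}(S)}\le C\Big(1+\frac{\delta^2\log^2(1/\delta)}{\gamma}\Big).$$
*If $\chi=\|\mathrm d\nu/\mathrm d\pi\|_\pi<\infty$ and $0<\varepsilon\le1/2$, the chain started from $\nu$ reaches total variation distance $\varepsilon$ from $\pi$ with at most $C\big((n\gamma)^{-1}+n^3\big)\log(\chi/\varepsilon)$ evaluations on average.*

The last claim follows from Theorem 4, the positivity of $S$ and $\mathrm{KL}(\nu\,\|\,\pi)\le2\log\chi$.

## 4 Limits of Other Corrections

The surrogate transition method has no comparable guarantee, even with an optimal law for the subchain length.

**Theorem 6.** *For every $\delta\in(0,1/2]$ there are examples on finite state spaces, with $|\Delta W|\le\delta$ for every move of $P$ and with $\operatorname{gap}(M)>0$ arbitrarily small, such that*
$$\sup_\ell\ \operatorname{gap}(M_\ell)\le\frac{50}{\delta}\operatorname{gap}(M).$$

For small $\delta$ and small $\operatorname{gap}(M)$, the gain of $S$ on the same examples is at least of order $\delta^{-2}/\log^2(1/\delta)$. In these examples a subchain leaves a trap and then slides down a slope along which $W$ increases. The Metropolis test discards the escape, whereas backtracking keeps it.

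The exponent two cannot be improved by any reversible method that uses only values of $\widehat\varrho$. Let $G=\{-1,1\}^d$ with uniform $\mu$, and let $P$ resample a uniformly chosen coordinate. For an unknown $s\in G$ and $\delta\in(0,1]$, put $\widehat\varrho(x)=\exp(\delta\langle s,x\rangle/2)$. Assumption 1 holds, and $\operatorname{gap}(M)=(1+e^{-\delta})/(2d)$.

**Theorem 7.** *Consider a randomized procedure that has access to $s$ only through evaluations of $\widehat\varrho$. Suppose that for each $s$ it realizes a $\pi$-reversible kernel $K_s$, using on average at most $q$ evaluations from a stationary start, including any evaluation at the current state. Then*
$$\min_s\operatorname{gap}(K_s)\le\frac{256\,q\log(d+1)}{\delta^2}\operatorname{gap}(M).$$

The choice $d=\lceil\delta^{-3}\rceil$ shows that the gain in Corollary 5 is optimal in the worst case, up to a factor of order $\log^3(1/\delta)$.

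## 5 Discussion

Under Assumption 1, the accuracy of the approximation converts into a quadratic saving of density evaluations, in the same ordering in which [2] compares the ideal sampler. Condition (2) tells us how to choose $n$ from an error estimate. A wrong choice affects efficiency and cost, but never the invariant distribution.

The results have several limitations. Assumption 1 is uniform in the state, so it can fail for kernels that make long moves in the tails, such as elliptical slice sampling. The constants are not optimized and are far too conservative for tuning. We do not know whether the logarithm in (2) is necessary. Because of the term $n^3$, our bound for a nonstationary start shows the full gain only for slowly mixing chains. Hierarchies with more than one approximation are not treated.

## Appendix A Proofs

We write $\mathbf P(\mathrm dx,\mathrm dy)=\mu(\mathrm dx)P(x,\mathrm dy)$, which is a symmetric measure. Comparing power series, Assumption 1 gives
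$$\int(\cosh(\theta\Delta W)-1)\,P(x,\mathrm dy)\le\theta^2\delta^2\qquad\text{for }0\le\theta\le1/\delta.\tag{3}$$

### A.1 Proof of Proposition 1

Put $b=-\log t$ and
$$B_b=\{W<b\},\qquad C_b=\{b\le W<b+a\},\qquad O_b=\{W\ge b+a\}.$$
These are the slice, the narrow misses and the wide misses. The first two have finite $\mu$-measure, because $\mu(W<c)\le e^c$. If $x\sim\pi$, then $(x,b)$ has law
$$\mathbb 1_{B_b}(x)\,e^{-b}\,\mu(\mathrm dx)\,\mathrm db.\tag{4}$$

A trial with $N=0$ ends the algorithm. This has probability $1/(n+1)$, which proves the first claim.

Fix $b$ and drop it from the notation. Define
$$r=R\mathbb 1_C,\qquad h(y)=(n+1)\mathbb 1_B(y)\,\mathbb P_y(Z_1,\dots,Z_N\notin B,\ Z_N\in O),\qquad u=R(\mathbb 1_B+h).$$
We use a last-exit decomposition, as in probabilistic potential theory [4]. Since $N$ is memoryless, a trial from $z\in B$ backtracks into $\mathrm dy$ with probability
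$$\sum_{k\ge0}\mathbb P(N\ge k)\,P^k(z,\mathrm dy)\,\frac{h(y)}{n+1}=R(z,\mathrm dy)\,h(y).$$
It returns a point of $\mathrm dy$ in step 3 with probability $R(z,\mathrm dy)\mathbb 1_B(y)$, and it reaches step 5 with probability $r(z)$. Hence
$$u=1-r\ge\frac1{n+1}\qquad\text{on }B.$$

After a backtracking step, narrow misses are retried, which contributes a factor $1/u$. Let $D$ be multiplication by the function equal to $h/u$ on $B$ and to zero elsewhere. Given $b$, the transition operator on $B$ is
$$S_bf=rf+\sum_{k\ge0}(RD)^kR(\mathbb 1_Bf).$$
Both $R$ and $D$ are self-adjoint and positive on $L^2_\mu$, and therefore so is each $\mathbb 1_B(RD)^kR\,\mathbb 1_B$. Thus $S_b$ is reversible and positive with respect to $\mu|_B$. Integrating over $b$ with (4) completes the proof. $\square$

### A.2 Proof of Theorem 2

By density we may assume that $f$ is bounded. Put $\omega=\eta/14$. Then $a\le\omega/4$ and $48\sqrt a\le\omega^2$. Also $\delta\le\sqrt a\le1/3$. Since $t^2e^{|t|}\le\cosh(3t)-1$, inequality (3) and $n\delta^2\le a$ give
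$$\frac n{\omega^2}\int(\Delta W)^2e^{|\Delta W|}\,P(x,\mathrm dy)\le\frac{9a}{\omega^2}\le\omega^2.\tag{5}$$

**Step 1: an identity on each slice.** Fix $b$. For $z\in B$, let $g_b(z)$ be the expected value of $f$ at the output, given that the algorithm has just backtracked to $z$. Then
$$ug_b=R(\mathbb 1_Bf+hg_b)\qquad\text{on }B.$$
Extend $g_b$ to $G$ by this formula, with $g_b=0$ where $u=0$. Then $|g_b|\le\|f\|_\infty$.

With $T=I+n(I-P)$ we have $Tu=\mathbb 1_B+h$ and $T(ug_b)=\mathbb 1_Bf+hg_b$. All these functions lie in $L^2_\mu$. The ground state transformation gives
$$\frac n2\iint u(x)u(y)(\Delta g_b)^2\,\mathrm d\mathbf P=\langle ug_b,T(ug_b)\rangle_\mu-\langle ug_b^2,Tu\rangle_\mu=\int_Bug_b(f-g_b)\,\mathrm d\mu.$$
On $B$ we have $S_bf=rf+ug_b$, so $f-S_bf=u(f-g_b)$. Consequently,
$$\int_Bf\,(f-S_bf)\,\mathrm d\mu=\int_Bu(f-g_b)^2\,\mathrm d\mu+\frac n2\iint u(x)u(y)(\Delta g_b)^2\,\mathrm d\mathbf P.$$
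Put $v_b=1-r_b$ on all of $G$. It agrees with $u$ on $B_b$. By (4), $I_0+I_1\le\mathcal E_S(f)$, where
$$I_0=\int e^{-b}\int_{B_b}v_b(f-g_b)^2\,\mathrm d\mu\,\mathrm db,$$
$$I_1=\frac n2\int e^{-b}\iint_{B_b\times B_b}v_b(x)v_b(y)(\Delta g_b)^2\,\mathrm d\mathbf P\,\mathrm db.$$

**Step 2: averaging over the slices.** At each point, the weight $v_b$ is close to one for most $b$. Indeed, Fubini's theorem gives
$$\int r_b(x)\,\mathrm db=a\qquad\text{for every }x.\tag{6}$$
Define $\chi_b=\min\{1,(b-W)_+/\omega\}$ and $w_b=\chi_bv_b$. We have $\int_0^\infty\min\{1,t/\omega\}e^{-t}\,\mathrm dt\ge1-\omega/2$. Together with (6), this yields $\int w_be^{-b}\,\mathrm db\ge(1-\omega)e^{-W}$. Set
$$g=\frac{\int w_bg_be^{-b}\,\mathrm db}{\int w_be^{-b}\,\mathrm db},\qquad d_b=g_b-g,\qquad\varphi_b=\chi_bd_b,$$
$$\sigma(x)=\int_{W(x)}^\infty v_b(x)d_b(x)^2e^{-b}\,\mathrm db,\qquad\Sigma=\int\sigma\,\mathrm d\mu,\qquad X=n\,\mathcal E_M(g).$$
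Since $g$ is bounded, $X$ is finite. Jensen's inequality and the triangle inequality give
$$\|f-g\|_\pi^2\le\frac{I_0}{1-\omega},\qquad\sqrt\Sigma\le\sqrt{I_0}+\|f-g\|_\pi\le2.1\sqrt{I_0}.\tag{7}$$

It remains to bound $X$. For a pair $(x,y)$ we use the following notation.

- $x^-$ is the endpoint with the smaller value of $W$, and $x_b^+$ is the endpoint with the smaller value of $r_b$. Ties are broken arbitrarily.
- $\lambda$ is the measure $e^{-b}\,\mathrm db$ restricted to $b>\max\{W(x),W(y)\}$. Its mass is $m=m(x,y)$.
- $s_b=\sqrt{r_b}$, $\ \bar s_b=s_b(x)+s_b(y)$, and $J_b=\bar s_b\,(\Delta s_b)^2\,\varphi_b(x_b^+)^2$.

Put $Y=\frac n2\int e^{-b}\iint J_b\,\mathrm d\mathbf P\,\mathrm db$. By (6), the $\lambda$-integrals of $r_b(x)$ and $r_b(y)$ are each at most $am$. The Cauchy–Schwarz inequality then gives
$$\int\bar s_b\,\mathrm d\lambda\le2\sqrt a\,m.\tag{8}$$
By (5) and the symmetry of $\mathbf P$,
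$$\frac n{2\omega^2}\iint(\Delta W)^2e^{|\Delta W|}\,\sigma(x^-)\,\mathrm d\mathbf P\le\omega^2\Sigma.\tag{9}$$

**Step 3: the increments of $g$.** For a pair $(x,y)$ let
$$\underline\chi_b=\min\{\chi_b(x),\chi_b(y)\},\qquad\underline v_b=\min\{v_b(x),v_b(y)\},\qquad\kappa_b=\underline\chi_b\,\underline v_b.$$
Then $\int\kappa_be^{-b}\,\mathrm db\ge(1-\omega/2-2a)m\ge(1-\omega)m$. Since $\int w_bd_be^{-b}\,\mathrm db=0$ at every point,
$$\Delta g\int\kappa_be^{-b}\,\mathrm db=\int\Big[\kappa_b\Delta g_b+(w_b(y)-\kappa_b)d_b(y)-(w_b(x)-\kappa_b)d_b(x)\Big]e^{-b}\,\mathrm db.$$
At either endpoint,
$$w_b-\kappa_b=\underline\chi_b(v_b-\underline v_b)+v_b(\chi_b-\underline\chi_b).$$
The first summand vanishes except at $x_b^+$, where it equals $\underline\chi_b|\Delta r_b|$. The second vanishes except at $x^-$, where it is at most $v_b\,\omega^{-1}|\Delta W|\,\mathbb 1_{\{b>W(x^-)\}}$. Therefore
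$$(1-\omega)m|\Delta g|\le\int\kappa_b|\Delta g_b|\,\mathrm d\lambda+\int|\Delta r_b|\,|\varphi_b(x_b^+)|\,\mathrm d\lambda+\frac{|\Delta W|}\omega\int_{W(x^-)}^\infty v_b(x^-)|d_b(x^-)|e^{-b}\,\mathrm db.$$

Apply the Cauchy–Schwarz inequality to each term. For the first use $\kappa_b^2\le v_b(x)v_b(y)$. For the second use $|\Delta r_b|=\bar s_b|\Delta s_b|$ and (8). For the third use $e^{-W(x^-)}=me^{|\Delta W|}$. This gives
$$(1-\omega)\sqrt m\,|\Delta g|\le\Big(\int v_b(x)v_b(y)(\Delta g_b)^2\,\mathrm d\lambda\Big)^{1/2}+\Big(2\sqrt a\int J_b\,\mathrm d\lambda\Big)^{1/2}+\frac{|\Delta W|e^{|\Delta W|/2}}\omega\sqrt{\sigma(x^-)}.$$
Taking norms in $L^2(\tfrac n2\mathbf P)$ and using (9), we obtain
$$(1-\omega)\sqrt X\le\sqrt{I_1}+\big(2\sqrt a\,Y\big)^{1/2}+\omega\sqrt\Sigma.\tag{10}$$

**Step 4: a Caccioppoli-type bound for $Y$.** The function $r_b$ may change abruptly in one step. We control it through the equation that it satisfies. Fix $b$, and put $\Theta=1-s\le v$ and $\psi=\Theta\varphi^2$. The function $\psi$ is bounded and vanishes outside $B$. On $B$ we have $n(I-P)r=-r$, because $Tr=\mathbb 1_C$. Hence
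$$-\frac n2\iint\Delta r\,\Delta\psi\,\mathrm d\mathbf P=\int r\psi\,\mathrm d\mu\le\int_Bv\,d^2\,\mathrm d\mu.\tag{11}$$

We claim that, for every pair,
$$-\Delta r\,\Delta\psi\ge\tfrac12J-2\bar s\,v(x)v(y)(\Delta\varphi)^2.\tag{12}$$
This is clear if $\Delta s=0$. Otherwise we may assume by symmetry that $\Delta s>0$, so that $x^+=x$. Then
$$\begin{aligned}-\Delta\psi&=\Delta s\,\varphi(x)^2-2\Theta(y)\varphi(x)\Delta\varphi-\Theta(y)(\Delta\varphi)^2\\&\ge\frac{\Delta s}2\varphi(x)^2-\frac{\Theta(y)\,(2\Theta(y)+\Delta s)}{\Delta s}(\Delta\varphi)^2.\end{aligned}$$
Here $2\Theta(y)+\Delta s=\Theta(x)+\Theta(y)\le2\Theta(x)$. Multiplying by $\Delta r=\bar s\,\Delta s$ proves (12).

Next, $|\Delta\varphi_b|\le\underline\chi_b|\Delta d_b|+|\Delta\chi_b|\,|d_b(x^-)|$, and so
$$(\Delta\varphi_b)^2\le3\,\mathbb 1_{\{x,y\in B_b\}}\big[(\Delta g_b)^2+(\Delta g)^2\big]+3\omega^{-2}(\Delta W)^2d_b(x^-)^2\,\mathbb 1_{\{b>W(x^-)\}}.$$
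Insert this and (12) into (11), and integrate against $e^{-b}\,\mathrm db$. For the term with $\Delta g$ use (8). For the other two use $\bar s_b\le2$, and for the last also (9). We obtain
$$\tfrac12Y\le\Sigma+12I_1+12\sqrt a\,X+12\omega^2\Sigma.$$
Thus $Y\le24(\Sigma+I_1+X)$, and $2\sqrt a\,Y\le\omega^2(\Sigma+I_1+X)$.

**Step 5: conclusion.** Insert the last bound into (10). By (7),
$$(1-2\omega)\sqrt X\le\sqrt{I_1}+\omega\big(\sqrt{I_1}+2\sqrt\Sigma\big)\le\sqrt{I_1}+5\omega\sqrt{I_0+I_1}.$$
Also $(1-2\omega)\|f-g\|_\pi\le\sqrt{I_0}$. The triangle inequality in $\mathbb R^2$ gives
$$(1-2\omega)^2\big(\|f-g\|_\pi^2+n\,\mathcal E_M(g)\big)\le(1+5\omega)^2\,\mathcal E_S(f).$$
Since $(1-2\omega)^2/(1+5\omega)^2\ge1-14\omega=1-\eta$, the theorem follows from (1). $\square$

### A.3 Proof of Theorem 4

Let $p(x)=\mathbb P_x(W(Z_N)-W(x)>a)$. This bounds the probability that the first trial is a wide miss.

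The first trial costs at most one evaluation, plus at most $N$ more if it is a wide miss. Every later trial costs at most as many evaluations as it has steps, and the algorithm stops at the latest when $N=0$. By Wald's identity, the later trials together have at most $n(n+1)\le2n^2$ steps on average. Note that $\mathbb EN^2\le3n^2$. A transition from $x$ therefore uses on average at most
$$1+\sqrt{3n^2p(x)}+2n^2p(x)\le\tfrac32+4n^2p(x)\tag{13}$$
evaluations, and at most $n+2n^2p(x)$ steps of $P$.

**Lemma 8.** *Under the assumptions of Theorem 4, every $g\in L^2_\pi$ with $g\ge0$ satisfies*
$$\int g^2p\,\mathrm d\pi\le7n^2\,\mathcal E_M(g)+\frac{\|g\|_\pi^2}{16n^2}.$$

*Proof.* Put $\theta=1/(\delta\sqrt{2n})\le1/\delta$. By (2), $\theta\ge1$ and $e^{-\theta a/2}\le(6n)^{-3}$.

We first use the exponential perturbation method of Davies [5]. Let $\phi$ be $\theta W$ truncated to a bounded interval, so that $|\Delta\phi|\le\theta|\Delta W|$. For $\zeta\in L^2_\mu$, symmetry of $\mathbf P$ and (3) give
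$$\begin{aligned}\langle\zeta,e^{-\phi}Te^{\phi}\zeta\rangle_\mu&=\langle\zeta,T\zeta\rangle_\mu-n\iint\zeta(x)\zeta(y)(\cosh\Delta\phi-1)\,\mathrm d\mathbf P\\&\ge(1-n\theta^2\delta^2)\|\zeta\|_\mu^2=\tfrac12\|\zeta\|_\mu^2.\end{aligned}$$
Hence $\|e^{-\phi}Re^\phi\|\le2$ on $L^2_\mu$. Apply this to $\zeta=ge^{-W/2}$ and remove the truncation by Fatou's lemma. The result is
$$\iint g(x)g(y)\,e^{(\theta-1/2)\Delta W}\,\pi(\mathrm dx)R(x,\mathrm dy)\le2\|g\|_\pi^2.\tag{14}$$

Now let $\mathbb E_\mu$ denote integration with respect to the stationary path measure of $P$. Then
$$\int g^2p\,\mathrm d\pi=\mathbb E_\mu\big[g(Z_0)^2e^{-W(Z_0)};\ W(Z_N)-W(Z_0)>a\big].$$
From any starting point, the probability that one of the $N$ steps has $|\Delta W|>a/2$ is at most $4ne^{-a/(2\delta)}$, by Assumption 1. These paths contribute at most $4ne^{-\theta a/2}\|g\|_\pi^2$.

On the remaining paths, let $\tau\le N$ be the first index with $W(Z_\tau)-W(Z_0)>a/2$. Then $W(Z_j)\le W(Z_0)+a$ for all $j\le\tau$. We use
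$$g(Z_0)^2\le(g(Z_0)-g(Z_\tau))^2+2g(Z_0)g(Z_\tau).$$
By the Cauchy–Schwarz inequality and stationarity, the first term contributes at most
$$e^a\,\mathbb E_\mu\Big[N\sum_{j<N}m(Z_j,Z_{j+1})\big(g(Z_{j+1})-g(Z_j)\big)^2\Big]=2e^a\,\mathbb EN^2\,\mathcal E_M(g)\le7n^2\mathcal E_M(g).$$
Summing over the values of $\tau$ and using (14), the second contributes at most
$$2(n+1)\iint g(x)g(y)\,\mathbb 1_{\{\Delta W>a/2\}}\,\pi(\mathrm dx)R(x,\mathrm dy)\le4(n+1)e^{a/4}e^{-\theta a/2}\|g\|_\pi^2.$$
The total coefficient of $\|g\|_\pi^2$ is at most $13n(6n)^{-3}\le1/(16n^2)$. $\square$

We may assume that $\mathrm{KL}(\nu\,\|\,\pi)<\infty$. Let $F_i^2$ be the density of $\nu S^i$ with respect to $\pi$, with $F_i\ge0$. Put $g=M^{(n)}F_i$, so that $g\ge0$ and $\|g\|_\pi\le1$. Condition (2) implies $n\delta^2\le a$. Lemma 8, identity (1) and Theorem 2 therefore give
$$\int F_i^2p\,\mathrm d\pi\le2\|F_i-g\|_\pi^2+14n^2\mathcal E_M(g)+\frac1{8n^2}\le28n\,\mathcal E_S(F_i)+\frac1{8n^2}.$$
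By (13), transition $i+1$ uses on average at most $2+112n^3\mathcal E_S(F_i)$ evaluations. It uses at most $n+1+112n^3\mathcal E_S(F_i)$ steps of $P$.

It remains to show that $\sum_i\mathcal E_S(F_i)\le\mathrm{KL}(\nu\,\|\,\pi)$. We recall an argument that goes back to Miclo [13]. If $F\ge0$ and $\mathbb EF^2=1$, then
$$\mathbb E[F^2\log F^2]\ge2(1-\mathbb EF)\ge\operatorname{Var}F.$$
By homogeneity, $\operatorname{Ent}(F^2)\ge\operatorname{Var}F$ under any probability measure. Apply this under $S(x,\cdot)$ and integrate with respect to $\pi$. Since $S$ is a positive self-adjoint contraction,
$$\mathrm{KL}(\nu S^i\|\pi)-\mathrm{KL}(\nu S^{i+1}\|\pi)\ge\|F_i\|_\pi^2-\|SF_i\|_\pi^2\ge\mathcal E_S(F_i).$$
Summing over $i$ completes the proof. $\square$

### A.4 Proof of Theorem 6

Let $L=1+\lceil\delta^{-1}\log(1/\varepsilon)\rceil$, where $\varepsilon>0$ is so small that $5L\le1/\varepsilon$. On $G=\{0,\dots,L\}$ put $W(j)=\delta j$ and
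$$P(0,1)=\varepsilon,\qquad P(j,j+1)=\tfrac34\ \ (1\le j<L),\qquad P(j,j-1)=\tfrac14\ \ (1\le j\le L).$$
The remaining probability is placed on the diagonal. Let $\mu$ be the reversible measure of this birth and death chain. Since $3e^{-\delta}\ge e^\delta$,
$$\pi(L)/\pi(0)=4\varepsilon e^{-\delta}(3e^{-\delta})^{L-1}\ge1.$$
Thus $\pi(0)\le1/2$.

*Upper bound for $M_\ell$.* Put $\phi(j)=e^{-\delta j}\mathbb 1_{\{j\ge1\}}$. The kernel $M_\ell$ leaves $0$ with probability $\sum_k\ell(k)P^k\phi(0)$. We have $\frac34e^{-\delta}+\frac14e^\delta\le1-\delta/5$, and both $P\phi(0)$ and $P\phi(L)$ are at most $\varepsilon$. Hence
$$P\phi\le(1-\delta/5)\phi+\varepsilon.$$
Since $\phi(0)=0$, it follows that $P^k\phi(0)\le5\varepsilon/\delta$ for all $k$. The test function $\mathbb 1_{\{0\}}$ gives $\operatorname{gap}(M_\ell)\le10\varepsilon/\delta$. It also gives $\operatorname{gap}(M)\le2\varepsilon$.

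*Lower bound for $M$.* Put $\psi(j)=5(L-j)+4(e^\delta/3)^j/\varepsilon$. For $1\le j<L$, the second summand is $M$-harmonic, and the drift of $M$ is $\frac34e^{-\delta}-\frac14\ge\frac15$. At the origin,
$$M\psi(0)-\psi(0)\le-4e^{-\delta}(1-e^\delta/3)\le-1.$$
Since $0<\psi\le5/\varepsilon$, we get $M\psi\le\psi-1\le(1-\varepsilon/5)\psi$ on $\{0,\dots,L-1\}$. The restriction of $M$ to this set therefore has spectral radius at most $1-\varepsilon/5$. By eigenvalue interlacing, $\operatorname{gap}(M)\ge\varepsilon/5$. $\square$

### A.5 Proof of Theorem 7

We may assume that $\gamma'=\min_s\operatorname{gap}(K_s)>0$. Draw $s$ uniformly and then $X\sim\pi$. Obtain $Y$ from $X$ by $k=\lceil2/\gamma'\rceil\le4/\gamma'$ steps of $(I+K_s)/2$. The expected number of evaluations is at most $2q/\gamma'$.

Put $\tau=\tanh(\delta/2)$. Given $s$, the variables $X_i$ and $Y_i$ have mean $\tau s_i$ and correlation at most $1/2$. Hence
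$$\mathbb E\langle s-\tau X,Y\rangle\ge\tfrac12\,\tau(1-\tau^2)\,d.\tag{15}$$

Now condition on $X$ and on the internal randomness of the procedure. The $s_i$ are then independent with means $\tau X_i$. For each fixed $y\in G$, the variable $\langle s-\tau X,y\rangle$ is centred and sub-Gaussian with variance proxy $d$.

We use the following inequality from [16, 19]. If $\xi_y(s)$ is centred and sub-Gaussian with variance proxy $d$ for each $y$, then $\mathbb E\,\xi_Y(s)\le\sqrt{2d\,I(s;Y)}$, where $I$ denotes mutual information.

Here $Y$ is determined by the sequence of answers, and each answer takes at most $d+1$ values. The possible sequences form a prefix-free set. By the source coding theorem [6], $I(s;Y)$ is at most $\log(d+1)$ times the expected number of evaluations. Removing the conditioning by Jensen's inequality, we obtain
$$\mathbb E\langle s-\tau X,Y\rangle\le\sqrt{4dq\log(d+1)/\gamma'}.$$
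For $\delta\le1$ we have $\tau^2(1-\tau^2)^2\ge\delta^2/8$. Comparison with (15) gives
$$\gamma'\le\frac{128\,q\log(d+1)}{\delta^2d},$$
and $\operatorname{gap}(M)\ge1/(2d)$ completes the proof. $\square$
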